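# The Worst-Case Loss of Greedy Hypervolume-Based Archiving with Many Offspring Is $d^{\Theta(d)}$

Claude

*Autonomous unpublished manuscript*

***Abstract*— A greedy $(\mu+\lambda)$-archiving algorithm reduces $\mu$ parents and $\lambda$ offspring to $\mu$ points by repeatedly deleting a point of least hypervolume contribution. It was known that one generation loses at most a factor $1+\lambda/\mu$ against the best selection. We determine the worst-case factor up to a constant in the exponent. For $d\geqslant2$ objectives it is at most $6(120d)^d$, whatever $\mu$ and $\lambda$ are. It is at least $c\cdot\min\{1+\lambda/\mu,d^d\}^c$ for an absolute constant $c>0$. Thus it is bounded in every fixed dimension, but grows like $d^{\Theta(d)}$ when $\lambda\geqslant\mu d^d$.**

**We also study many generations. With best-case offspring and unrestricted dimension, the approximation ratio of greedy archiving tends to 2 as $\mu\to\infty$, for every choice of $\lambda$. With worst-case offspring and $\lambda\geqslant2$, greedy archiving has no finite competitive ratio. Its non-decreasing variant has competitive ratio $\Theta(\mu)+d^{\Theta(d)}$ when $\lambda\geqslant\mu d^d$.**

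***Index Terms*—Multiobjective optimization, Hypervolume indicator, Archiving, Subset selection, Reverse greedy.**

## I. Introduction

An optimizer for $d$ conflicting objectives can keep only some of the trade-offs it finds. A $(\mu+\lambda)$-archiving algorithm decides which $\mu$ of the $\mu$ parents and $\lambda$ offspring survive. A common aim is a large hypervolume, that is, a large volume of the region dominated by the survivors. Bringmann and Friedrich [1] studied the convergence of such algorithms. Three of their classes concern us.

- A *locally optimal* algorithm keeps $\mu$ points of largest joint hypervolume.
- A *greedy* algorithm deletes least contributors one at a time, recomputing the contributions after each deletion.
- A *non-decreasing greedy* algorithm does the same, but keeps the parents if they are better than the result.

Locally optimal algorithms have several guarantees [1]. With best-case offspring they come arbitrarily close to a factor $2-\lambda/\mu$ of the optimum for $\lambda\leqslant\mu$. With worst-case offspring they stay within a factor $\mu$ of the best points seen. For $\lambda>1$ these bounds do not cover greedy algorithms, and [1, Sec. II-C] leaves the transfer of the best-case bounds unexamined. Yet greedy deletion is the usual rule in practice [1, 2].

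We determine how far such guarantees extend to greedy archiving. Our main result is a lower bound construction that matches a new upper bound up to a constant in the exponent.

Sections I-A to I-C state the results. Section II fixes notation and Section III collects tools. Section IV treats a single generation. Sections V and VI treat best-case and worst-case offspring over many generations.

### A. Results on a single generation

The *deleted* hypervolume of a greedy algorithm can be arbitrarily larger than necessary [5]. For the *retained* hypervolume, the best guarantee we know of is the factor $1+\lambda/\mu$. It holds for all monotone submodular functions; see Guerreiro, Fonseca, and Paquete [7, Sec. 2.4], where the method is called decremental greedy. Basseur et al. [2] study the method experimentally.

We prove that the factor is at most $6(120d)^d$ and at least $c\cdot\min\{1+\lambda/\mu,d^d\}^c$ (cf. Theorem IV.1). Greedy deletion is therefore a constant-factor approximation for hypervolume subset selection in every fixed dimension. However, no bound of the form $C^d$ holds. Greedy *insertion*, in contrast, loses at most $e/(e-1)$ in every dimension [7].

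Reverse greedy algorithms have also been analyzed for $k$-median by Chrobak, Kenyon, and Young [6] and for $k$-center by Hershkowitz and Kehne [9]. Our lower bound shares their general plan of making the valuable points look redundant first. Their examples are freely chosen metrics, whereas we must work with boxes in few dimensions.

### B. Results on effectiveness

Effective $(\mu+\mu)$-archiving algorithms exist [13], and all locally optimal ones are effective [1]. This supports the advice in [1] to choose $\lambda\geqslant\mu$.

For greedy algorithms no value of $\lambda$ gives this guarantee. Their approximation ratio is at least $6/5$ for two objectives and even $\mu$. It is at least $2-O(\mu^{-1/4})$ for $d\geqslant3\mu$ (cf. Theorem V.1). The second bound asymptotically meets the ratio $2-1/\mu$ that a single offspring already achieves by Ulrich and Thiele [12].

### C. Results on competitiveness

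For $\lambda,d\geqslant2$, greedy algorithms have no finite competitive ratio (cf. Theorem VI.1). Non-decreasing greedy algorithms have ratio $O(\mu)+d^{O(d)}$ for every $\lambda$. Both terms are necessary when $\lambda\geqslant\mu d^d$ (cf. Theorem VI.2).

## II. Preliminaries

We follow the notation of [1] and assume $d\geqslant2$. For $p\in\mathbb R_+^d$ let $\mathrm{box}(p)=\prod_i[0,p_i]$, and let $V(p)$ be its volume. For a finite multiset $S$ define
$$\mathrm{HYP}(S)=\mathrm{VOL}\Big(\bigcup_{p\in S}\mathrm{box}(p)\Big),\qquad \mathrm{CON}_S(p)=\mathrm{HYP}(S+p)-\mathrm{HYP}(S-p).$$
The contribution $\mathrm{CON}_S(p)$ is the volume of the *exclusive region* of $p$, the part of its box that lies in no other box. Contributions can only grow when other points are deleted, and they sum to at most $\mathrm{HYP}(S)$. We write $\mathrm{maxHYP}_\mu(S)$ for the largest hypervolume of at most $\mu$ points of $S$.

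**Definition II.1.** *A* greedy $(\mu+\lambda)$-archiving algorithm *$\mathcal A$ receives at most $\mu$ parents $P$ and at most $\lambda$ offspring $Q$. Starting from $P\cup Q$, it deletes a point of least current contribution until at most $\mu$ points remain. Its* non-decreasing *variant returns the better of this result and $P$. The* loss *of $\mathcal A$ is*
$$\rho(\mathcal A)=\sup_{P,Q\subset\mathbb R^d_+}\frac{\mathrm{maxHYP}_\mu(P\cup Q)}{\mathrm{HYP}(\mathcal A(P,Q))}.$$

All our results hold for every way of breaking ties. In our examples, distinct points have positive contributions. Repeated points are thus deleted first and can be ignored, or used to pad $Q$ to size exactly $\lambda$.

**Definition II.2** ([1]). *An algorithm is $r$-*approximate *if, for every objective space $\mathcal Y$ and initial population, some sequence of offspring from $\mathcal Y$ leads to hypervolume at least $\mathrm{maxHYP}_\mu(\mathcal Y)/r$. It is* effective *if this holds with $r=1$ for all finite $\mathcal Y$. It is $r$-*competitive *if every run ends with at least a $1/r$ fraction of the hypervolume of the best $\mu$ points seen.*

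We often *separate* finite sets $S_1,S_2,\dots$ as follows. In $S_j$, multiply the first coordinates by $M^j$ and the second coordinates by $M^{-j}$. This preserves all volumes within each set. Overlaps between different sets tend to zero as $M\to\infty$. The near-independence of boxes at different scales is also used in [4].

An example transfers to higher dimensions by appending coordinates equal to 1.

## III. Technical Basics

Let $\mathrm{dist}(x,x')=\sum_i|\ln x_i-\ln x_i'|$. Call $w\colon\mathbb R_+^d\to(0,1]$ a *weight* if $|\ln w(x)-\ln w(x')|\leqslant\mathrm{dist}(x,x')/d$ for all $x,x'$. Let $\Psi(S)$ be the integral of $w$ over the union of the boxes of $S$.

**Lemma III.1.** *If $U$ is upward closed within $\mathrm{box}(p)$, then*
$$\tfrac1e\,w(p)\mathrm{VOL}(U)\leqslant\int_Uw\leqslant4\,w(p)\mathrm{VOL}(U).$$

*Proof.* On the box we have $w(p)f\leqslant w\leqslant w(p)/f$ for the increasing function $f(x)=\prod_i(x_i/p_i)^{1/d}$. The averages of $f$ and $1/f$ over the box are $(1+1/d)^{-d}\geqslant1/e$ and $(1-1/d)^{-d}\leqslant4$. By Harris' inequality [8], increasing functions of independent variables are nonnegatively correlated. Restricting to $U$ can therefore only raise the first average and lower the second. □

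The next lemma strengthens the fact that contributions sum to at most the hypervolume.

**Lemma III.2.** $\displaystyle\sum_{p\in S}w(p)\,V(p)^{1/d}\,\mathrm{CON}_S(p)^{1-1/d}\leqslant e\,\Psi(S)$.

*Proof.* Let $Z_i(p)$ consist of those $x\in\mathrm{box}(p)$ that lie in the exclusive region of $p$ once $x_i$ is raised to $p_i$. This set is upward closed within the box.

For fixed $i$ these sets are disjoint. Indeed, suppose $x\in Z_i(p)\cap Z_i(p')$ with $p_i\geqslant p_i'$. Raising $x_i$ to $p'_i$ gives a point that is exclusive to $p'$ but lies in $\mathrm{box}(p)$, a contradiction. Lemma III.1 now yields $\sum_pw(p)\mathrm{VOL}(Z_i(p))\leqslant e\Psi(S)$.

By the Loomis–Whitney inequality [11], a set of volume $a$ has projections along the $d$ axes whose volumes multiply to at least $a^{d-1}$. Hence $\prod_i\mathrm{VOL}(Z_i(p))\geqslant V(p)\,\mathrm{CON}_S(p)^{d-1}$. Average over $i$ and apply the AM–GM inequality. □

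The lower bound needs some facts about exponential variables. Let $\|\cdot\|$ be the $\ell_1$-norm on $\mathbb R^n$ and set $\omega=n^{1/1000}$. Let $\mathrm{Exp}(m)$ be the law of independent exponential variables with means $m_1,\dots,m_n$. Its entropy is $H(m)=\sum_i\ln(em_i)$.

**Lemma III.3.** *Let $m\in(0,2\omega]^n$, $y\sim\mathrm{Exp}(m)$, and $n\to\infty$.*

1. *For any given $a\in[-2,2]^n$, with probability $1-o(1)$ we have $|\langle a,y-m\rangle|\leqslant n^{0.6}$ and $\max_iy_i\leqslant\omega^2/2$.*
2. *A set of probability at least $1/4$ has volume at least $\exp(H(m)-n^{0.6})$.*
3. *A bounded set $R\subset\mathbb R^n_{\geqslant0}$ with centroid $m$ has volume at most $\exp(H(m))$.*

*Proof.* The first claim follows from Chebyshev's inequality and a union bound. The density of $y$ is $\exp(-H(m)+n-\sum_iy_i/m_i)$. Chebyshev's inequality for this sum gives the second claim. Integrating the density over $R$ and applying Jensen's inequality gives the third. □

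We also use the inequalities of Hoeffding, Bernstein, and Pinsker [3]. Finally, data processing for the Kullback–Leibler divergence gives, for probability measures $\nu,\nu'$ and an event $A$,
$$\nu'(A)\leqslant\frac{\mathrm{KL}(\nu'\,\|\,\nu)+1}{\ln(1/\nu(A))}.\tag{1}$$

## IV. Loss in a Single Generation

**Theorem IV.1.** *There is an absolute constant $c>0$ such that, for all $d\geqslant2$ and $\mu,\lambda\geqslant1$, every greedy $(\mu+\lambda)$-archiving algorithm satisfies*
$$c\cdot\min\{1+\lambda/\mu,\ d^d\}^c\leqslant\rho(\mathcal A)\leqslant\min\{1+\lambda/\mu,\ 6(120d)^d\}.$$
*The same holds for its non-decreasing variant.*

The known bound $1+\lambda/\mu$ holds because a deletion from $k$ points retains at least a fraction $(k-1)/k$ of the hypervolume. Section IV-A proves the other upper bound. Sections IV-B to IV-F prove the lower bound.

### A. An upper bound independent of the population sizes

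The bound $6(120d)^d$ follows from the next theorem with $b=1$ and $k\leqslant\mu$.

**Theorem IV.2.** *Let $P'$ be the output of a greedy algorithm. For every $b\geqslant1$ and every set $O\subseteq P\cup Q$ of $k$ points,*
$$\mathrm{HYP}(O)\leqslant2e^{1+d/b}\Big(1+\frac k\mu(16ebd)^d\Big)\mathrm{HYP}(P').$$

We measure volume with a weight concentrated near $O$. Small boxes have little weighted volume in total. The deleted large boxes are controlled by Lemma III.2.

*Proof.* Let $w(x)=\max_{q\in O}\exp(-\mathrm{dist}(x,q)/d)$. Order $O$ and remove all earlier boxes from each of its boxes. Applying Lemma III.1 to these pieces gives $\Psi(P\cup Q)\geqslant\mathrm{HYP}(O)/e$.

Let $c(p)$ be the contribution of $p$ when it is deleted. These numbers are non-decreasing over time. Let $\tau$ be the last one. We may assume that it exists and is positive, as otherwise nothing is lost. Every survivor contributes at least $\tau$, so $\mu\tau\leqslant\mathrm{HYP}(P')$.

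Call $p$ *large* if $V(p)\geqslant v:=(8eb)^d\tau$. All other boxes lie in $\{x:\prod_ix_i\leqslant v\}$. The integral of $w$ over this set is at most
$$v\int\frac{w(x)}{\prod_ix_i}\,dx\leqslant vk(2d)^d.$$

For $0<t\leqslant\tau$, let $S_t$ consist of $P'$ and the deleted points with $c(p)\geqslant t$. This set occurs during the run, and all its contributions are at least $t$. Let $A(t)$ be the sum of $w(p)$ over its large deleted points. Lemma III.2 gives
$$4A(t)\leqslant\frac{\Psi(S_t)}{2b}\,\tau^{-1/d}t^{1/d-1}.\tag2$$

By Lemma III.1, deleting $p$ lowers $\Psi$ by at most $4w(p)c(p)$. With $B=\mathrm{HYP}(P')+vk(2d)^d$ we get
$$\Psi(S_t)\leqslant B+4tA(t)+4\int_t^\tau A(s)\,ds.$$
By (2), the middle term is at most $\Psi(S_t)/2$. Hence
$$\Psi(S_t)\leqslant2B+\frac1b\int_t^\tau\Psi(S_s)\,\tau^{-1/d}s^{1/d-1}\,ds.$$
Grönwall's inequality yields $\Psi(S_t)\leqslant2Be^{d/b}$. For small $t$ we have $\Psi(S_t)=\Psi(P\cup Q)$, and the claim follows. □

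### B. Traps

**Definition IV.3.** *A finite set $S$, divided into* inner *and* outer *points, is a $K$-*trap *if the following hold for some $v>0$.*

1. *All outer points have $V(p)\leqslant v$, and some point has $V(p)\geqslant Kv$.*
2. *Every inner point $p$ has a nonempty set $N(p)\subseteq S$ such that all $p'\in N(p)$ satisfy $V(p')<V(p)$ and $\mathrm{CON}_{N(p)}(p)<\mathrm{CON}_S(p')$.*

**Lemma IV.4.** *If there is a $K$-trap $S$ with $\mu|S|\leqslant\lambda$, then every greedy algorithm and its non-decreasing variant have loss at least $K/4$.*

*Proof.* The offspring are $\mu$ copies of $S$, and the parents are $\mu$ single points with box volume $2v$. Separate these $2\mu$ sets far enough that the strict inequalities of the definition persist and every parent contributes more than $v$.

While an inner point $p$ and all of $N(p)$ are present, $p$ contributes less than every point of $N(p)$. So no point of $N(p)$ is deleted before $p$. Consequently, a remaining offspring with smallest box is always an outer point. It contributes at most $v$, so no parent is ever deleted.

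The output has hypervolume at most $2\mu v$. The largest boxes of the $\mu$ copies together have hypervolume at least $\mu Kv/2$. □

**Theorem IV.5.** *For all sufficiently large $d$ there is a $d^{\Omega(d)}$-trap in $\mathbb R_+^d$ with fewer than $d^d$ points.*

This implies the lower bound of Theorem IV.1. Let $x=\min\{1+\lambda/\mu,d^d\}$, and take the largest integer $k$ with $k^k\leqslant x$. If $k$ is large, use the trap in dimension $k\leqslant d$ and note that $k^k\geqslant\sqrt x$. Otherwise $x$ is bounded by an absolute constant, and $\rho(\mathcal A)\geqslant1$ suffices.

We describe the idea before proving Theorem IV.5. In logarithmic coordinates, we sample points from a front on which the box volume falls slowly with the distance from a center. The sample becomes sparser with this distance, so contributions grow outward. In high dimension, a random step to a nearby point almost always increases the distance from the center, and by a predictable amount. Each box is therefore covered almost as well by the points farther out as by all other points together. The algorithm then deletes the front from the inside out.

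### C. The front

Let $n=d-1$ and $\omega=n^{1/1000}$. Let $\beta\leqslant10^{-3}$ be a small positive constant, chosen at the end, and let $\alpha=\beta^2$. Constants in $O(\cdot)$ do not depend on $\beta$. The notation $o(\cdot)$ refers to $n\to\infty$ with $\beta$ fixed. All estimates are uniform over the points considered.

Let $\varphi(z)=\sqrt{1+z^2}$ and $\chi(z)=z\varphi'(z)$. For $\theta\in\mathbb R^n\setminus\{0\}$ define
$$\Phi_L(\theta)=n\ln L+\sum_i\varphi(\theta_i/L),\qquad\Phi(\theta)=\min_{L>0}\Phi_L(\theta).$$
The function $\Phi$ is a smooth substitute for $n\ln(\|\theta\|/n)$.

**Lemma IV.6.** *The minimizer $L=L(\theta)$ is the unique solution of $\sum_i\chi(\theta_i/L)=n$. With $L'=L(\theta')$ the following hold.*

1. $\|\theta\|\leqslant2nL$ *and* $n\leqslant\Phi(\theta)-n\ln L\leqslant2n$.
2. $|\Phi(\theta')-\Phi(\theta)|\leqslant\|\theta'-\theta\|/\min\{L,L'\}$.
3. *The number $\delta=\frac1n\sum_i\chi(\theta_i'/L)-1$ satisfies $|\delta|\leqslant2\|\theta'-\theta\|/(nL)$. If $|\delta|\leqslant1/2$, then $|\ln(L'/L)|\leqslant2|\delta|$ and $0\leqslant\Phi_L(\theta')-\Phi(\theta')\leqslant2n\delta^2$.*

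*Proof.* The derivative of $\Phi_L(\theta)$ with respect to $\ln L$ is $n-\sum_i\chi(\theta_i/L)$, which is strictly increasing. Claim 1 follows from $\max\{1,|z|\}\leqslant\varphi(z)\leqslant\chi(z)+1$, and claim 2 from $|\varphi'|\leqslant1$. The bound on $\delta$ follows from $|\chi'|\leqslant2$.

Since $z\chi'(z)\geqslant\chi(z)$, the function $\ln\sum_i\chi(\theta'_i/L)$ has slope at most $-1$ in $\ln L$. Hence $|\ln(L'/L)|\leqslant|\ln(1+\delta)|\leqslant2|\delta|$. Between $\ln L$ and $\ln L'$, the derivative of $\Phi_L(\theta')$ is at most $n|\delta|$ in absolute value. This gives the last bound. □

Let $G(\theta)=\sum_i\theta_i+\alpha\Phi(\theta)$, and associate with $\theta$ the point
$$p(\theta)=(e^{\theta_1},\dots,e^{\theta_n},e^{-G(\theta)}),\qquad V(p(\theta))=e^{-\alpha\Phi(\theta)}.$$
A uniformly random point of its box has logarithmic coordinates $(\theta-y,-G(\theta)-y_0)$, where $y_0,\dots,y_n$ are independent standard exponential variables. This point lies in the box of $p(\theta')$ exactly if
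$$\theta'\geqslant\theta-y\quad\text{and}\quad G(\theta')\leqslant G(\theta)+y_0.\tag3$$

We use the domain $\Theta=\{\theta:101\,n\ln\omega\leqslant\Phi(\theta)\leqslant103\,n\ln\omega\}$. Call $\theta\in\Theta$ *inner* if $\Phi(\theta)\leqslant102\,n\ln\omega$, and *outer* otherwise. We will sample from $\Theta$ with intensity
$$\zeta(\theta)=(e\,\varepsilon(\theta))^{-n},\qquad\text{where }\varepsilon(\theta)=\omega^{-1}e^{\beta\Phi(\theta)/n}.$$
The integral of $\zeta$ over a set is its *mass*. On $\Theta$ we have $\omega^{100}\leqslant L\leqslant\omega^{103}$ and $\omega^{-1}\leqslant\varepsilon\leqslant\omega^{-1/2}$.

Fix $\theta\in\Theta$, and write $L=L(\theta)$ and $\varepsilon=\varepsilon(\theta)$. Define
$$\gamma_i=\frac{\varphi'(\theta_i/L)}L,\qquad g_i=1+\alpha\gamma_i,\qquad h=\frac{\varepsilon^2}{L^2}\sum_i\varphi''(\theta_i/L).$$
Here $\gamma$ and $g$ are the gradients of $\Phi$ and $G$, and $|\gamma_i|\leqslant1/L$. The set $I=\{i:|\theta_i|\leqslant4L\}$ has at least $n/2$ elements by Lemma IV.6. Hence
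$$n^{0.79}\leqslant\frac{\varepsilon^2n}{150L^2}\leqslant h\leqslant\frac{\varepsilon^2n}{L^2}.\tag4$$

Let $\sigma=\varepsilon(\prod_ig_i)^{1/n}$ and $m_i^0=\sigma/g_i$, so that $H(m^0)=n\ln(e\varepsilon)$. A Taylor expansion gives
$$\|m^0\|=\varepsilon n+\frac{\alpha^2\varepsilon}2\sum_i(\gamma_i-\bar\gamma)^2+O(n/L^3),\tag5$$
where $\bar\gamma$ is the average of the $\gamma_i$. Finally, set
$$t=n\ln(e\varepsilon)+\beta h+\frac{\alpha h}\varepsilon-\|m^0\|,\qquad T(\theta)=t-\alpha\Phi(\theta).$$
By (4) and (5),
$$t=n\ln(e\varepsilon)-\varepsilon n+O(n/L^2).\tag6$$

The contribution of $p(\theta)$ will be about $e^{T(\theta)}$. For inner $\theta$, the set $N(p(\theta))$ will come from
$$E(\theta)=\{\theta':\ \|\theta'-\theta\|\leqslant4\omega n,\ \ \Phi(\theta')\geqslant\Phi(\theta)+h/2,\ \ G(\theta')\leqslant G(\theta)\}.$$

**Lemma IV.7.** *If $\theta$ is inner and $\theta'\in E(\theta)$, then $\theta'\in\Theta$, $h(\theta')=(1+o(1))h$, and $T(\theta')\geqslant T(\theta)+\beta h/3$.*

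*Proof.* Let $\Delta=\Phi(\theta')-\Phi(\theta)\geqslant h/2$. Lemma IV.6 gives $\Delta=O(\omega n/L)$, so $\theta'\in\Theta$. It also shows that $L$ and $\varepsilon$ change by factors $1+O(\omega/L)$, and that $\|\theta'/L'-\theta/L\|=O(\omega n/L)$.

Since $\varphi'$ and $\varphi''$ are bounded and Lipschitz, the quantities $h$, $h/\varepsilon$, and, by (5), $\|m^0\|-\varepsilon n$ change by $O(\omega n/L^3)=o(h)$. The rest of $T$ is $n\ln(e\varepsilon)-\varepsilon n-\alpha\Phi$. It increases by $(\beta-\alpha-o(1))\Delta$. □

We now show that a random step gains $h$ beyond its linear term. Let
$$\mathrm{Rem}(\xi)=\Phi(\theta+\xi)-\Phi(\theta)-\langle\gamma,\xi\rangle.$$
Then
$$G(\theta+\xi)-G(\theta)=\langle g,\xi\rangle+\alpha\,\mathrm{Rem}(\xi),\qquad\zeta(\theta+\xi)=(e\varepsilon)^{-n}e^{-\beta\langle\gamma,\xi\rangle-\beta\,\mathrm{Rem}(\xi)}.\tag7$$

Call a pair $(y,y')$ *regular* if $\xi=y'-y$ satisfies $\mathrm{Rem}(\xi)\geqslant h-h/\omega^2$ and, in case $\max_i|\xi_i|\leqslant\omega^2$, also $\mathrm{Rem}(\xi)\leqslant h+h/\omega^2$. Let $\nu=\mathrm{Exp}(\varepsilon,\dots,\varepsilon)$. Call $y$ *good* if the set of $y'$ with $(y,y')$ irregular has $\nu$-measure at most $e^{-n/\omega^{17}}$.

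**Lemma IV.8.** *The vectors that are not good have $\nu$-measure at most $e^{-n/\omega^{17}}$.*

*Proof.* Draw $y,y'$ independently from $\nu$. The $\xi_i$ are independent and symmetric, with variance $2\varepsilon^2$. Let $\psi_i=\varphi((\theta_i+\xi_i)/L)-\varphi(\theta_i/L)-\gamma_i\xi_i\geqslant0$. Then
$$\mathrm{Rem}(\xi)=\sum_i\psi_i-\big(\Phi_L(\theta+\xi)-\Phi(\theta+\xi)\big).$$

Let $X_i=\psi_i$ if $|\xi_i|\leqslant\omega^2$, and $X_i=0$ otherwise. By Taylor's theorem, $0\leqslant X_i\leqslant\omega^4/L^2$ and $\sum_i\mathbb EX_i=h+O(n/L^3)$. Hoeffding's inequality and (4) give $|\sum_iX_i-h|\leqslant h/(2\omega^2)$, except with probability $e^{-\Omega(n/\omega^{16})}$.

Now take $\delta$ from Lemma IV.6 with $\theta'=\theta+\xi$. Then $n\delta$ is a sum of independent terms, each with mean $O(1/L^2)$ and absolute value at most $2|\xi_i|/L$. Bernstein's inequality gives $|\delta|\leqslant1/(\omega^3L)$, except with probability $e^{-\Omega(n/\omega^6)}$. In that case $2n\delta^2\leqslant h/(2\omega^2)$.

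So the pair is irregular with probability at most $e^{-2n/\omega^{17}}$. Markov's inequality finishes the proof. □

### D. The exclusive part of a box

For $y\geqslant0$ let $C(y)=\{\theta'\in\Theta:\theta'\geqslant\theta-y,\ G(\theta')\leqslant G(\theta)+1\}$. By (3), only these points can cover $(y,y_0)$ when $y_0\leqslant1$. By Lemma IV.6, every $\theta+\xi\in C(y)$ satisfies
$$\sum_i\xi_i\leqslant1+\|\xi\|/\omega^{100}.\tag8$$

**Lemma IV.9.** *For every $\theta\in\Theta$ there are $m\in(0,1]^n$ and a set $Y$ of $\mathrm{Exp}(m)$-probability at least $1/2$ with the following properties.*

1. *For all $y\in Y$, the mass of $C(y)$ is at most $1/16$.*
2. *Every $Y'\subseteq Y$ of probability at least $1/4$ satisfies $\int_{Y'}e^{-\|y\|}dy\geqslant e^{t-O(\beta^2h)}$.*

*Proof.* Let $m=(1+u/n)m^0$ with $u=\beta h+\alpha h/\varepsilon-c_1\beta^2h$, where $c_1$ is a large absolute constant. Then $m_i=\varepsilon(1+O(1/L))$, so $\mathrm{KL}(\mathrm{Exp}(m)\,\|\,\nu)=O(n/L^2)$.

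Let $Y$ consist of the good $y$ with $|\langle a,y-m\rangle|\leqslant n^{0.6}$ for $a=\mathbf 1,\gamma,g$. By (1) and Lemmas III.3 and IV.8, it has probability $1-o(1)$.

We have $H(m)=n\ln(e\varepsilon)+u-o(h)$. On $Y$ we have $\|y\|=\|m^0\|+O(\alpha h)$. Property 2 therefore follows from Lemma III.3.

For property 1, fix $y\in Y$ and write the points of $C(y)$ as $\theta-y+y'$ with $y'\geqslant0$. By (8), $\|y'\|\leqslant\varepsilon n(1+O(\omega^{-100}))$. Together with Lemma IV.6, this shows that $\zeta(\theta-y+y')$ is at most $e^{O(n/\omega^{100})}$ times the density of $\nu$ at $y'$. As $y$ is good, the irregular pairs have mass $o(1)$.

For the regular pairs, (7) gives
$$\langle g,y-y'\rangle-\alpha h+2h/\omega^2\geqslant0,\qquad\zeta(\theta-y+y')\leqslant(e\varepsilon)^{-n}e^{\beta\langle\gamma,y-y'\rangle-\beta h+o(h)}.$$
Multiply the bound on $\zeta$ by $\exp\big((\langle g,y-y'\rangle-\alpha h+2h/\omega^2)/\sigma\big)\geqslant1$ and integrate over all $y'\geqslant0$. By (4), the factors that depend on $y'$ integrate to
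$$\prod_i\Big(\frac{g_i}\sigma+\beta\gamma_i\Big)^{-1}=\varepsilon^n\exp\big(-\beta\langle\gamma,m^0\rangle+O(\beta^2h)\big).$$
So the logarithm of the mass of the regular pairs is at most
$$\Big(\frac{\langle g,y\rangle}\sigma-n\Big)+\beta\langle\gamma,y-m^0\rangle-\beta h-\frac{\alpha h}\sigma+O(\beta^2h).$$
The first term is $u+o(h)$ and the second is $o(h)$. Moreover, $\alpha h/\sigma=\alpha h/\varepsilon+o(h)$. The total is $-c_1\beta^2h+O(\beta^2h)$, where the implied constant does not depend on $c_1$. For large $c_1$ it tends to $-\infty$. □

### E. The part not covered from farther out

Let $\theta$ be inner. Call $y\in[0,\omega]^n$ *thin* if $\{\theta'\in E(\theta):\theta'\geqslant\theta-y+\frac1n\mathbf 1\}$ has mass less than $n^2$. The next bound matches Lemma IV.9, although only points of $E(\theta)$ may be used for covering.

**Lemma IV.10.** *The integral of $e^{-\|y\|}$ over the thin vectors is at most $e^{t+O(\beta^2h)}$.*

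*Proof.* Divide the thin vectors into classes according to the integer parts of $\|y\|$ and $\langle\gamma,y\rangle$. There are polynomially many classes. It suffices to show that every class $R$ of positive volume, with centroid $m$, satisfies
$$\ln\mathrm{VOL}(R)-\|m\|\leqslant t+O(\beta^2h).\tag9$$
We may assume that the left side is at least $t$. Put $s=\|m\|/n$. By AM–GM, Lemma III.3, and (6),
$$n\ln(es)\geqslant H(m)\geqslant\ln\mathrm{VOL}(R)\geqslant n\ln(e\varepsilon)+(s-\varepsilon)n-O(n/L^2).\tag{10}$$
In particular, $s\geqslant\varepsilon(1-O(1/L^2))$.

In both cases below we fix $y\in R$ and draw a random $y'\geqslant\frac1n\mathbf 1$. We put $\xi=y'-y$ and show that $\theta+\xi\in E(\theta)$ with probability $1-o(1)$. Estimates for $\xi$ are meant to hold with this probability and use Lemma III.3.

*Case 1: $s>\varepsilon(1+\omega^{-40})$.* We derive a contradiction. By (10),
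$$H(m)\geqslant n\ln(e\varepsilon)+n/\omega^{42}.\tag{11}$$
Take any $y\in R$ and $j\in I$. Let $\eta=\omega^{-50}$ and $b=(\eta-\omega^{-90})sn$. To obtain $y'$, draw from $\mathrm{Exp}((1-\eta)m)$, add $\frac1n\mathbf 1$, and add $b$ to coordinate $j$.

Then $\sum_i\xi_i\leqslant-\omega^{-90}sn+O(n^{0.6})$ and $\|\xi\|\leqslant3sn\leqslant3\omega n$. By Lemma IV.6, $\Phi$ changes by at most $6sn/L$. Hence $G$ decreases.

Next we show that $\Phi$ increases enough. Before $b$ is added, convexity shows that $\Phi_L$ changes by at least $-\eta\langle\gamma,m\rangle-O(n^{0.6})$. At that moment coordinate $j$ has absolute value at most $5L$, so adding $b$ gains at least $b/L-O(1)$. Passing from $\Phi_L$ to $\Phi$ costs $O(\omega^2n/L^2)$. Altogether,
$$\Phi(\theta+\xi)-\Phi(\theta)\geqslant\eta\sum_i\Big(\frac1L-\gamma_i\Big)m_i-O\Big(\frac n{\omega^{89}L}\Big).$$
All summands are nonnegative, and $1/L-\gamma_i\geqslant1/(40L)$ for $i\in I$. From (11) and $m_i\leqslant\omega$ we get $\prod_{i\in I}m_i\geqslant\omega^{-2n}$. By AM–GM, $\sum_{i\in I}m_i\geqslant n/(2\omega^4)$. So $\Phi$ increases by $\Omega(n/(\omega^{54}L))$, which exceeds $h$.

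Thus $\theta+\xi\in E(\theta)$, and $\zeta(\theta+\xi)\geqslant(e\varepsilon)^{-n}e^{-O(n/\omega^{99})}$. By Lemma III.3 and (11), these points have mass at least $\exp(n/\omega^{42}-O(n/\omega^{50}))>n^2$. This contradicts the thinness of $y$.

*Case 2: $s\leqslant\varepsilon(1+\omega^{-40})$.* By (10),
$$\nu(R)\geqslant\mathrm{VOL}(R)\,\varepsilon^{-n}e^{-(sn+1)/\varepsilon}\geqslant e^{-2n/\omega^{40}}.$$
By Lemma IV.8 we can choose a good $y\in R$. Define
$$\bar s=\frac{\langle g,m\rangle}n,\qquad\bar m_i=\frac{\bar s}{g_i},\qquad D=H(\bar m)-H(m),\qquad Z=\langle\gamma,\bar m-m\rangle.$$
Note that $\bar s=\varepsilon(1+O(\omega^{-40}))$.

The number $D/n$ equals $\mathrm{KL}(\text{uniform}\,\|\,\pi)$ for the distribution $\pi_i=m_i/(n\bar m_i)$ on $\{1,\dots,n\}$. Hence $D\geqslant0$, and Pinsker's inequality gives $\sum_i|m_i/\bar m_i-1|\leqslant\sqrt{2Dn}$. With (4),
$$|Z|\leqslant\frac{2\varepsilon}L\sqrt{Dn}\leqslant25\sqrt{Dh}.\tag{12}$$

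We move $m$ toward $\bar m$ to gain entropy. Let
$$\eta=\min\Big\{1,\frac{\sqrt{h/D}}{100}\Big\},\qquad\kappa=\frac{\alpha h+2h/\omega^2}{\bar sn},\qquad m'=(1-\kappa)\big((1-\eta)m+\eta\bar m\big),$$
with $\eta=1$ if $D=0$. Then $\eta|Z|\leqslant h/4$ and $\kappa=O(1/L^2)$. By concavity of $H$,
$$H(m')\geqslant H(m)+\eta D-\alpha h/\varepsilon-o(h).\tag{13}$$

To obtain $y'$, draw from $\mathrm{Exp}(m')$ and add $\frac1n\mathbf 1$. By (10) and (13), the divergence of its law from $\nu$ is
$$-H(m')+n\ln\varepsilon+(\|m'\|+1)/\varepsilon=O(n/\omega^{40}).$$
By (1), the pair $(y,y')$ is regular with probability $1-o(1)$. Also $\|\xi\|\leqslant3\varepsilon n$ and $\max_i|\xi_i|\leqslant\omega^2$. Therefore
$$|\mathrm{Rem}(\xi)-h|\leqslant h/\omega^2,\qquad\langle g,\xi\rangle=-\alpha h-2h/\omega^2+O(n^{0.6}),\qquad\langle\gamma,\xi\rangle=\eta Z+o(h).$$
So $G$ decreases by (7), and $\Phi$ increases by $h+\eta Z+o(h)\geqslant h/2$. Thus $\theta+\xi\in E(\theta)$.

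By (7) and Lemma III.3, the mass of these points is at least
$$\exp\big(H(m')-n\ln(e\varepsilon)-\beta h-\beta\eta Z-o(h)\big).$$
It is less than $n^2$ because $y$ is thin. With $X=H(m)-n\ln(e\varepsilon)$, inequality (13) now gives
$$X\leqslant\beta h+\alpha h/\varepsilon+\beta\eta|Z|-\eta D+o(h).\tag{14}$$

It remains to account for $\|m\|$. Since $\langle g,\bar m-m\rangle=0$, we have $\|m\|=\|\bar m\|+\alpha Z$. The vector $\bar m$ is a multiple of $m^0$, and comparing entropies shows that the factor is $e^{(X+D)/n}\geqslant1+X/n$. Hence
$$H(m)-\|m\|\leqslant n\ln(e\varepsilon)-\|m^0\|+\big(1-\|m^0\|/n\big)X+\alpha|Z|.$$
The coefficient of $X$ lies in $[1/2,1]$. By (14),
$$H(m)-\|m\|\leqslant t+\eta\big(\beta|Z|-D/4\big)+\big(\alpha|Z|-\eta D/4\big)+o(h).$$
By (12), the first bracket is at most $625\beta^2h$. If $\eta=1$, the second is at most $625\alpha^2h$. If $\eta<1$, it is at most $(25\alpha-1/400)\sqrt{Dh}\leqslant0$. Since $\ln\mathrm{VOL}(R)\leqslant H(m)$, this proves (9). □

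### F. Sampling the trap

*Proof of Theorem IV.5.* Let $\Pi$ be a Poisson process on $\Theta$ with intensity $\zeta$, and let $S=p(\Pi)$. An $\ell_1$-ball of radius $r$ has volume at most $(2er/n)^n$, and $\zeta\leqslant(\omega/e)^n$. So $\Theta$ has mass at most $W:=(4\omega^{104})^n$.

We use the following consequence of the Mecke formula [10]. Suppose that, for every fixed $\theta$, a property of $(\theta,\Pi)$ fails with probability at most $q$. Then with probability at least $1-Wq$, it holds for $(\theta,\Pi-\theta)$ for all $\theta\in\Pi$. We show that each of the following four statements holds with probability $1-o(1)$.

*(a) We have $|\Pi|\leqslant n^n$, and some $\theta\in\Pi$ has $\Phi(\theta)\leqslant101.5\,n\ln\omega$.*

The first part is Markov's inequality. Since $\Phi(a\theta)=\Phi(\theta)+n\ln a$ for $a>0$, some vector has $\Phi=101.25\,n\ln\omega$. By Lemma IV.6, the unit cube around it lies in the required part of $\Theta$. Its mass tends to infinity.

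*(b) Distinct points of $\Pi$ have distance at least $\sqrt n$.*

A ball of radius $\sqrt n$ has mass at most $(2\omega/\sqrt n)^n=o(1/W)$.

*(c) All $\theta\in\Pi$ satisfy $\mathrm{CON}_S(p(\theta))\geqslant e^{T(\theta)-O(\beta^2h)}$.*

Fix $\theta$, and take $m$ and $Y$ from Lemma IV.9. For $\|\theta'-\theta\|\geqslant\sqrt n$, let $f(\theta')$ be the $\mathrm{Exp}(m)$-probability of $\{y\in Y:\theta'\in C(y)\}$. Let $f=0$ elsewhere. Then $\int f\zeta\leqslant1/16$.

If $f(\theta')>0$, then (8) shows that the positive part of $\theta-\theta'$ has norm at least $\sqrt n/3$. Since $y$ must dominate this vector, $f(\theta')\leqslant e^{-\sqrt n/3}\leqslant n^{-2}$. The exponential moment of a Poisson sum gives
$$\Pr\Big[\sum_{\theta'\in\Pi}f(\theta')\geqslant\frac14\Big]\leqslant\exp\Big(-\frac{n^2}4+\int(e^{n^2f}-1)\,\zeta\Big)\leqslant e^{-n^2/8}=o(1/W).$$
Together with (b), this leaves a set $Y'\subseteq Y$ of probability at least $1/4$ on which $C(y)$ contains no other point of $\Pi$. By (3), all $(y,y_0)\in Y'\times[0,1]$ are exclusive to $p(\theta)$. Now apply property 2 of Lemma IV.9.

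*(d) For all inner $\theta\in\Pi$, the set $N=p(\Pi\cap E(\theta))$ satisfies $\mathrm{CON}_N(p(\theta))\leqslant e^{T(\theta)+O(\beta^2h)}$.*

Consider the sets $\{\theta'\in E(\theta):\theta'\geqslant\theta-y\}$ for grid vectors $y\in[0,\omega]^n\cap\frac1n\mathbb Z^n$. All those of mass at least $n^2$ meet $\Pi$, except with probability $(\omega n+1)^ne^{-n^2}=o(1/W)$. Rounding down to the grid shows that every $y\in[0,\omega]^n$ that is not thin is covered by $N$ for all $y_0\geqslant0$.

The vectors $y$ that are not covered in this sense form a downward closed set. For standard exponential variables, its probability can only grow when we condition on $y\in[0,\omega]^n$. This condition has probability $1-o(1)$. So Lemma IV.10 gives (d). By (6), the bound in (d) is smaller than $V(p(\theta))$, and hence $N$ is nonempty.

Fix an outcome that satisfies (a)–(d). For inner $\theta\in\Pi$ and $\theta'\in\Pi\cap E(\theta)$, Lemma IV.7 gives
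$$\mathrm{CON}_S(p(\theta'))\geqslant e^{\beta h/3-O(\beta^2h)}\,\mathrm{CON}_N(p(\theta)).$$
Choose $\beta$ so small that the factor exceeds 1. We also have $V(p(\theta'))<V(p(\theta))$, because $\Phi(\theta')>\Phi(\theta)$.

All outer points have box volume at most $v=\omega^{-102\alpha n}$. By (a), some point has box volume at least $\omega^{\alpha n/2}v$. Hence $S$ is a $K$-trap with $K=n^{\alpha n/2000}=d^{\Omega(d)}$. □

## V. Effectiveness

We turn to best-case offspring. Given one offspring at a time, a greedy algorithm is locally optimal. It therefore reaches the ratio $2-1/\mu$ on finite objective spaces, by [12] and [1, Thm. V.8].

More offspring might seem to help, especially as a greedy algorithm can lower the hypervolume and so leave a local optimum. In unrestricted dimension, they give asymptotically no improvement.

**Theorem V.1.** *For every $\lambda$, if a greedy $(\mu+\lambda)$-archiving algorithm or its non-decreasing variant is $r$-approximate, then*

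1. *$r\geqslant6/5$ if $\mu$ is even and $d\geqslant2$;*
2. *$r\geqslant2-O(\mu^{-1/4})$ if $d\geqslant3\mu$.*

Both examples consist of parents, *merging* points, and *fresh* points. A merging point could replace several parents and so make room for fresh points. The algorithm never sees this gain.

*Proof.* We arrange two properties, which hold whenever all $\mu$ parents are present. First, every merging point contributes less than every parent. Second, if no merging point is present, every fresh point contributes less than every parent. Then no parent is ever deleted, whichever offspring are offered.

For claim 1, let $a>3/2$. Take $\mu/2$ copies of the parents $(1/2,a)$ and $(a,1/2)$ together with the merging point $(1,1)$. Add $\mu/2$ fresh points of box volume $1/2$. Separate the copies and the fresh points.

Up to arbitrarily small errors, a merging point contributes $1/4$, and a parent contributes at least $(a-1)/2>1/4$. Without merging points, a parent contributes $(a-1/2)/2>1/2$. The parents have hypervolume $(a-1/4)\mu/2$, while the other $\mu$ points have hypervolume $(3/2)\mu/2$. Let $a\to3/2$.

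For claim 2, we may assume $k=\lfloor\mu^{1/4}\rfloor\geqslant2$. Let $x=k^{-3}$ and $\eta=4k^{-4}$. Divide $\{1,\dots,\mu\}$ into groups of sizes between $k$ and $2k$. In the following points, all unspecified coordinates equal 1.

- Parent $i$ has $1+x$ in coordinate $i$ and $1+\eta$ in coordinate $\mu+i$.
- The merging point of a group $J$ has $1+x$ in all coordinates of $J$.
- Fresh point $i$ has $1+x$ in coordinate $2\mu+i$.

A merging point contributes $(1+x)^{|J|}-1-|J|x\leqslant(2kx)^2=\eta$, and a parent contributes at least $\eta(1+x)$. Without merging points, a parent contributes $x+\eta+x\eta$ and a fresh point contributes $x$. So both properties hold.

The parents have hypervolume $1+\mu(x+\eta+x\eta)=\mu x(1+O(1/k))$. The merging points, filled up with fresh points to a population of size $\mu$, have hypervolume at least $\mu x(2-1/k)$. □

## VI. Competitiveness

With worst-case offspring, small losses can be repeated indefinitely.

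**Theorem VI.1.** *For $\mu\geqslant1$ and $\lambda,d\geqslant2$, no greedy $(\mu+\lambda)$-archiving algorithm has a finite competitive ratio.*

*Proof.* Fix $j\in\mathbb N$. Start with $\mu$ points of box volume 1, separated far enough for the $j\mu$ generations that follow. In each generation choose a parent $(a,b)$ of largest box volume $v$, and offer $(0.5a,1.6b)$ and $(1.6a,0.5b)$. Inductively, all other parents have box volume at least $0.8v$.

Up to arbitrarily small errors, the chosen parent contributes $0.25v$ and each offspring contributes $0.3v$. So this parent is deleted. Each offspring then contributes $0.55v$, and one of them is deleted. The other has box volume $0.8v$.

After $j\mu$ generations the hypervolume is at most $0.8^j\mu$. Initially it was at least $\mu/2$. □

The non-decreasing variant excludes this decay, but it still has the loss of Section IV. In particular, the ratio $\mu$ of locally optimal algorithms [1, Thm. VI.2] does not extend to it.

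**Theorem VI.2.** *Every non-decreasing greedy $(\mu+\lambda)$-archiving algorithm is $15\big(\mu+(44d^2)^d\big)$-competitive. If $\lambda\geqslant\mu d^d$, its competitive ratio is at least $\max\{\mu,c\,d^{cd}\}$, with $c$ as in Theorem IV.1.*

*Proof.* Let $F$ be the final population and let $q$ be any offspring. Apply Theorem IV.2 with $O=\{q\}$ and $b=d$ to the generation in which $q$ appears. The hypervolume never decreases, so
$$V(q)\leqslant2e^2\big(1+(16ed^2)^d/\mu\big)\mathrm{HYP}(F).$$
The same bound holds trivially for the initial points. Summing over the best $\mu$ points gives the upper bound.

On single offspring the algorithm is locally optimal. By [1, Thm. VI.3], no such algorithm has a competitive ratio below $\mu$. The other lower bound is Theorem IV.1, applied to a run of one generation. □

## VII. Conclusion

In one generation, greedy archiving is a constant-factor approximation for every fixed number of objectives. With sufficiently many offspring, this constant is $d^{\Theta(d)}$. Over many generations, the guarantees of locally optimal archiving do not carry over. No number of offspring makes greedy archiving effective in general, and two offspring already destroy its competitiveness. Rejecting decreases restores the ratio $O(\mu)$ in fixed dimension.

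Our bounds match only up to a constant in the exponent. The constant $c$ is tiny, and the trap requires a very large dimension. It rules out better general guarantees but does not predict the loss on typical inputs. The correct exponent remains open, as do the exact worst-case losses for two and three objectives.
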